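# State-Dependent Autoregressive Models: Exact Recurrence Conditions for Quasi-Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far stability can be weakened in the quasi-maximum likelihood estimation of a first-order autoregression with Gaussian errors and locally bounded conditional mean. Call a parametric family *regular* if it is identifiable, has a compact convex parameter set, and has two bounded derivatives in the parameters. Let $\tau$ be the return time to a fixed interval, from a uniform start in it, and let $N_n$ be the number of visits to that interval in $n$ steps. For each individual process, the estimator is strongly consistent in every regular family containing the process if and only if $\mathbb E\log\tau<\infty$. For each recurrent process, it converges at rate $N_n^{-1/2}$ in every regular one-parameter family with nonzero score if and only if $\sqrt n/N_n$ is bounded in probability. For unit noise variance, zero intercept and a persistence function equal to $1+c/y^2$ at large $|y|$, the two boundaries are $c=1/2$ and $c=0$. In two-parameter linear families, no moment of $\tau$ of smaller order than $\log\tau$ guarantees consistency, and none of smaller order than $\tau$ guarantees the rate.

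Mathematics Subject Classification (2020): 62M05, 62M10, 62F12, 60J05

JEL classification: C13, C22

**Keywords**: nonlinear time series, state-dependent autoregression, null recurrence, quasi-maximum likelihood, inconsistency.

## 1 Introduction

In this paper we consider the state-dependent autoregressive (SDAR) model
$$Y_t=\alpha+\psi(Y_{t-1};\gamma)Y_{t-1}+\xi_t,\tag{1.1}$$
with independent Gaussian errors. Gobbi and Mulinacci (2020) state strong consistency and asymptotic normality of the quasi-maximum likelihood (QML) estimator under two groups of hypotheses. Their assumptions **a1** and **a2** concern the dynamics, and make $y\mapsto\psi(y;\gamma)y$ a bounded contraction. Their assumptions **a3**–**a5** concern the parametrization, and ask for a compact parameter set and two bounded derivatives in $\gamma$. We keep the second group, adding identifiability and convexity of the parameter set. We then find exactly what must be kept of the first group for consistency and, with one parameter, for the usual rate.

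Estimation without stationarity has a long history. For linear stochastic regression, Lai and Wei (1982) prove that least squares is consistent when the smallest eigenvalue of the design matrix dominates the logarithm of the largest. They show by an adaptive design that this condition is sharp. Lai (1994) gives sufficient conditions for nonlinear regression, and Park and Phillips (2001) treat integrated regressors. Höpfner and Kutoyants (2003) prove efficiency of maximum likelihood in a particular null recurrent diffusion model.

Two papers on general recurrent chains are closest to ours. Li et al. (2016) obtain consistency and a rate given by the square root of the number of regenerations. They assume that the regression function and its Lipschitz envelope are integrable for the invariant measure, and without integrability they truncate the data. Liu and Li (2019) study autoregressions that are linear in the parameter. They prove consistency under recurrence when the parameter has a Gaussian prior, as in Sternby (1977). For a fixed parameter they also truncate the data.

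These results give sufficient conditions. For the untruncated estimator we give conditions that are necessary and sufficient *for each given process*, when the conclusion is required in all regular families containing it. To our knowledge these characterizations are new. They imply that maximum likelihood can be inconsistent at every parameter value but one in a regular one-parameter family of recurrent autoregressions, although a simple consistent estimator exists.

Several ideas in the proofs are borrowed. The covering argument for consistency is standard; see, for example, Russo and Van Roy (2013). Likelihood peaks accumulating at a false value go back to the examples of Bahadur (1958) and Ferguson (1982). Maximization over many nearly orthogonal alternatives appears in Hartigan (1985). Here the peaks must be produced with uniformly bounded derivatives, along a Markov chain that we do not choose. Our linear example encodes a binary variant of the Lai–Wei design in the state of a scalar chain.

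Section 2 contains the definitions and the theorems. Section 3 applies them to persistence functions close to one, and Section 4 gives some final comments. The proofs are in two appendices.

## 2 SDAR models: definitions and main results

We measure $Y_t$ in units of the true noise standard deviation. A *process* is a Markov chain
$$Y_t=m(Y_{t-1})+\xi_t,\qquad Y_0=0,\qquad \xi_t\ \text{i.i.d. } N(0,1),$$
where $m(y)=\alpha^0+\psi_0(y)y$ is Borel and bounded on bounded sets. No stability is assumed.

Write $\vartheta=(\alpha,\gamma)\in\mathcal A\times\Gamma$ and $m_\vartheta(y)=\alpha+\psi(y;\gamma)y$. The family $(m_\vartheta)$ *contains* the process if $m_{\vartheta^0}=m$ for some $\vartheta^0=(\alpha^0,\gamma^0)$. It is *regular* if the following assumptions hold.

- **b1**. $\mathcal A$ is a compact interval, possibly a point. The set $\Gamma\subset\mathbb R^p$ is compact and convex. Each $m_\vartheta$ is Borel and locally bounded.
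- **b2**. $\psi$ is twice continuously differentiable in $\gamma$. The first and second $\gamma$-derivatives of $\psi(y;\gamma)$ and of $\psi(y;\gamma)y$ are bounded on $\mathbb R\times\Gamma$.
- **b3**. If $\vartheta\ne\vartheta'$, then $m_\vartheta\neq m_{\vartheta'}$ on a set of positive Lebesgue measure.

A regular family is *scalar* if it also satisfies the following.

- **b4**. $\mathcal A$ is a point, $p=1$, and $\partial_\gamma m_{\vartheta^0}$ is not almost everywhere zero.

**Remark 2.1.** Assumptions **b1** and **b2** correspond to **a3**–**a5** of Gobbi and Mulinacci (2020). Assumption **b3** is not listed there, but no consistency theorem can hold without it.

Whether or not the noise variance is estimated, the QML estimator $\hat\vartheta_n=(\hat\alpha_n,\hat\gamma_n)$ minimizes $\sum_{t\le n}(Y_t-m_\vartheta(Y_{t-1}))^2$. Our statements hold for every measurable choice of minimizer. Put
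$$N_n=\#\{0\le t<n:|Y_t|\le1\},\qquad \tau=\inf\{t\ge1:|Y_t|\le1\}\in[1,\infty].$$
The subscript $U$ indicates that the chain starts from the uniform law on $[-1,1]$, and we set
$$G(x)=\mathbb P_U(\log\tau>x).$$
The process is *recurrent* if $\tau<\infty$ a.s. from every starting point. It is then Harris recurrent.

**Theorem 2.1.** *Fix any process.*

*(i) The estimator $\hat\vartheta_n$ is strongly consistent in every regular family containing the process if and only if $\mathbb E_U\log\tau<\infty$.*

*(ii) It is consistent in probability in every such family if and only if $xG(x)\to0$ as $x\to\infty$.*

*(iii) For every compact interval $\mathcal A\ni\alpha^0$ there is a regular family with $\Gamma=[-2,2]$ and $\psi(\cdot;0)=\psi_0$ that has the following properties. Each $\psi(\cdot;\gamma)-\psi_0$ is smooth and compactly supported. Let the data come from any member with $\gamma\ne1$. If that member has $\mathbb E_U\log\tau=\infty$, then $\liminf_n|\hat\gamma_n-1|=0$ a.s. If it has $xG(x)\not\to0$, then $\hat\gamma_n$ is not consistent in probability.*

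*Proof.* See Appendix 1.

For a recurrent chain, the analogue of the rate $n^{-1/2}$ is $N_n^{-1/2}$. This rate needs much more recurrence than consistency does.

**Theorem 2.2.** *Fix a recurrent process. Then $\sqrt{N_n}(\hat\gamma_n-\gamma^0)$ is bounded in probability in every scalar regular family containing the process if and only if $\sqrt n/N_n$ is bounded in probability. When this condition fails, there is such a family in which $\sqrt{N_n}|\hat\gamma_n-\gamma^0|\to\infty$ in probability along a subsequence.*

*Proof.* See Appendix 1.

**Remark 2.2.** These failures are not due to a lack of information. In the families constructed for both theorems, apply least squares only to the observations with $|Y_{t-1}|\le1$. For every recurrent member, this estimator is strongly consistent and has rate $N_n^{-1/2}$.

The families just mentioned are nonlinear in $\gamma$. The next result concerns ordinary least squares with an intercept and one bounded regressor.

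**Theorem 2.3.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. In each case below there are a recurrent process with $\mathbb E_U\Phi(\tau)<\infty$ and a regular family*
$$m_\vartheta=\alpha+m+\gamma h,\qquad |h|\le1,\qquad \vartheta\in[-1,1]^2,\qquad\vartheta^0=(0,0),$$
*for which the stated limit holds in probability along a deterministic sequence $n_j\to\infty$.*

*(i) If $\Phi(t)=o(\log t)$, the limit is $\hat\gamma_{n_j}\to\frac34\sqrt{2/\pi}$.*

*(ii) If $\Phi(t)=o(t)$, the limit is $\sqrt{N_{n_j}}\,\hat\gamma_{n_j}\to\infty$.*

*Proof.* See Appendix 2.

**Remark 2.3.** The return times in this example are i.i.d. With $\Phi(t)=\sqrt t$, the Marcinkiewicz strong law gives $N_n/\sqrt n\to\infty$ a.s. Part (ii) therefore shows that Theorem 2.2 does not extend to two parameters.

## 3 Application to persistence functions close to one

The conditions above can be checked from the conditional mean. The recurrence estimates needed are of a classical type (Lamperti, 1960; Aspandiiarov et al., 1996), and we prove the version that we use.

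**Proposition 3.1.** *Let $0\le c\le1/2$.*

*(i) Suppose that $|m(y)|\le|y|+c/|y|$ for all large $|y|$. Then the process is recurrent. If $c<1/2$, then $\mathbb E_U\log\tau<\infty$. If $c=0$, then $\sqrt n/N_n$ is bounded in probability.*

*(ii) Suppose that $m(y)=y+c/y$ for all large $|y|$. If $c>0$, then $N_n/\sqrt n\to0$ in probability. If $c=1/2$, then $\liminf_{x\to\infty}xG(x)>0$.*

*Proof.* See Appendix 1.

Either of **a1** and **a2** implies the hypothesis of (i) with $c=0$. Table 1 shows how much further one can go.

| | Strong consistency in all regular families | Rate $N_n^{-1/2}$ in all scalar regular families |
|---|---|---|
| $c=0$ | yes | yes |
| $0<c<1/2$ | yes | no |
| $c=1/2$ | no | no |

*Table 1: Processes with $\alpha^0=0$ and $\psi_0(y)=1+c/y^2$ for large $|y|$.*

For an example of Theorem 2.1(iii), take $\mathcal A=\{0\}$ and a smooth $\psi_0$ equal to $1+1/(2y^2)$ for $|y|\ge1$. Every member of the resulting family satisfies Proposition 3.1(ii) with $c=1/2$. All members are therefore recurrent, with smooth bounded persistence functions. The QML estimator fails to be consistent in probability at every $\gamma\ne1$, while the estimator of Remark 2.2 is strongly consistent at every $\gamma$.

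## 4 Concluding remarks

For first-order Gaussian autoregressions, consistency in all regular families is equivalent to a condition on return times. Among recurrent processes, the rate $N_n^{-1/2}$ in all scalar regular families is equivalent to returning at least as often as a random walk, up to constants.

The negative results use constructed families, so they do not say that a particular familiar specification fails. We have not characterized asymptotic normality. Theorem 2.2 does give an obstruction to it: in its counterexample the information is of order $N_n$, and the normalized estimator is not even tight.

## 5 Appendix 1

Let $\varphi$ be the standard normal density and $(\mathcal F_t)$ the filtration of the chain. The positive constants $C$ and $c_1$ are nonrandom and may change from line to line. For a bounded Borel function $d$, put
$$Z_n(d)=\sum_{t=1}^n d(Y_{t-1})\xi_t,\qquad V_n(d)=\sum_{t=1}^n d(Y_{t-1})^2,\qquad \Lambda_n(d)=Z_n(d)-\tfrac12V_n(d).$$
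With $d_\vartheta=m_\vartheta-m_{\vartheta^0}$, the QML estimator maximizes $\Lambda_n(d_\vartheta)$, and the maximum is nonnegative. Since $\exp(Z_n/2-V_n/8)$ has mean one,
$$\mathbb P\big(Z_n(d)-\tfrac14V_n(d)>x\big)\le e^{-x/2}.\tag{5.1}$$

Besides standard martingale inequalities and strong laws, we use two published results.

- *Chen (1999).* For a Harris recurrent chain and a set of finite positive invariant measure, with occupation times $N_n$, there is a deterministic sequence $b_n\to\infty$ such that $N_n/b_n$ and $b_n/N_n$ are bounded in probability.
- *Knight's theorem* (Revuz and Yor, 1999, Section V.1). Let $M_j$ be finitely many continuous local martingales starting at zero, with $\langle M_i,M_j\rangle=0$ for $i\ne j$. On an extension of the probability space, $M_j=B_j(\langle M_j\rangle)$ for independent standard Brownian motions $B_j$.

**Lemma 5.1.** *(a) Let the process be recurrent. Let $\mathcal U$ be a set of bounded nonnegative Borel functions, compact in the supremum norm, none of which vanishes almost everywhere. Then a.s. $\inf_{u\in\mathcal U}\sum_{t\le n}u(Y_{t-1})\ge c_1N_n$ for all large $n$.*

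*(b) For any process and any $R$, there is a constant $C_R$ such that, a.s.,*
$$\sum_{t\le n}(1+\xi_t^2)\mathbf 1\{|Y_{t-1}|\le R\}\le C_RN_n+O(1).$$

*Proof.* (a) Let $\mu$ be the finite measure with positive density $\inf_{|x|\le1}\varphi(y-m(x))$. The sum $\sum_{1\le t<n}u(Y_t)\mathbf 1\{|Y_{t-1}|\le1\}$ runs over $N_{n-1}$ visits, and each term has conditional mean at least $\mu(u)$. By the martingale strong law, the sum is at least $(\mu(u)-o(1))N_n$. Changing $u$ by $\varepsilon$ in supremum norm changes the sum by at most $\varepsilon N_n$. A finite net therefore makes the bound uniform, and $\min_{\mathcal U}\mu(u)>0$.

(b) Each visit to $[-R,R]$ is followed by a visit to $[-1,1]$ with conditional probability bounded below. So the number of visits to $[-R,R]$ before time $n$ is at most $CN_n+O(1)$ a.s. The errors following these visits are successive terms of an i.i.d. normal sequence, and the strong law completes the proof. ∎

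**Lemma 5.2.** *(a) If $\mathbb E_U\log\tau<\infty$, then $N_n/\log n\to\infty$ a.s. Otherwise $\liminf_n N_n/\log n=0$ a.s.*

*(b) If $xG(x)\to0$, then the process is recurrent and $N_n/\log n\to\infty$ in probability. Otherwise $\limsup_n\mathbb P(N_n\le\varepsilon\log n)>0$ for every $\varepsilon>0$.*

*Proof.* Let $T_0=0,T_1,T_2,\dots$ be the successive visit times to $[-1,1]$, possibly infinite. Thus $\{N_n\le i\}=\{T_i\ge n\}$. From any point of $[-1,1]$, the law of the next state dominates $\kappa U$ for some $\kappa>0$. Hence
$$\mathbb P(T_{i+2}>e^x\mid\mathcal F_{T_i})\ge\kappa G(x),$$
and by iteration
$$\mathbb P(N_n>2l)\le\exp\{-\kappa lG(\log n)\}.\tag{5.2}$$
Taking $l=\lfloor\frac\varepsilon2\log n\rfloor$ proves the last assertion of (b).

If $\mathbb E_U\log\tau=\infty$, then $\sum_iG(Ki)=\infty$ for every $K$. The conditional Borel–Cantelli lemma gives $T_{2i}>e^{Ki}$ infinitely often, so $\liminf N_n/\log n\le2/K$. This proves the last assertion of (a).

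For the remaining assertions we have $G(x)\to0$, so $\tau<\infty$ a.s. from some starting point. The transition law from every point is equivalent to Lebesgue measure. The chain therefore hits $[-1,1]$ from almost every point, and hence from every point. So it is recurrent.

The chain $(Y_{T_i})$ satisfies Doeblin's condition and has an invariant law $\nu\ge\kappa U$. We claim that also $\nu\le CU$. The measure $\pi(A)=\mathbb E_\nu\sum_{t=1}^\tau\mathbf 1_A(Y_t)$ is invariant for $(Y_t)$ and equals $\nu$ on $[-1,1]$. By invariance it has density
$$f(y)=\int\varphi(y-m(x))\,\pi(dx),$$
and $1=\pi([-1,1])\ge c_1\pi([-2,2])$. The function $f(y)e^{y^2/2}$ is a mixture of exponentials, hence convex. It is finite almost everywhere on $[-2,2]$, so it is bounded on $[-1,1]$. This proves the claim.

Under $\mathbb P_\nu$, each increment therefore satisfies $\mathbb P_\nu(\log(T_i-T_{i-1})>x)\le CG(x)$. If $G$ is integrable, the Borel–Cantelli lemma gives $i^{-1}\log T_i\to0$ a.s. If $xG(x)\to0$, the same limit holds in probability, because
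$$\mathbb P_\nu(T_i>ie^{\varepsilon i})\le CiG(\varepsilon i)\to0.$$
When $Y_0=0$, the law of $Y_{T_1}$ is absolutely continuous with respect to $\nu$, so both limits carry over. The identity $\{N_n\le i\}=\{T_i\ge n\}$ completes the proof. ∎

The construction of $\pi$ works for every recurrent process, so Chen's theorem applies to $N_n$.

The next lemma produces false likelihood peaks along an arbitrary process. Fix a smooth function $\beta$ supported in $(0,1)$, with $0\le\beta\le1$ and $\beta=1$ on $[1/4,3/4]$. For integers $J,R\ge2$ and $0\le j<J$, define
$$e_j(y)=\sum_l\beta\big(J(y-l)-j\big),$$
where $l$ runs over the integers with $[l,l+1]\subset\{1\le|y|\le R\}$. These smooth functions have disjoint supports and vanish on $[-1,1]$.

**Lemma 5.3.** *Let $L\ge1$ and $n\ge J^2$ be integers, and let $a=\sqrt{J\log J/(16Ln)}$. For every process,*
$$\max_j\ \min_{n\le n'\le Ln}\Lambda_{n'}(ae_j)\ge\frac{\log J}{3200L}-1,$$
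*except on an event of probability at most*
$$e^{-\sqrt J/3}+2Je^{-J/400}+\mathbb P\Big(\max_{t<n}|m(Y_t)|>R\Big).$$

*Proof.* The conditional mean of $e_j(Y_t)^2$ is at most $2/J$, because $\sum_{l\in\mathbb Z}\varphi(x+l)\le2$. If $|m(Y_{t-1})|\le R$, one of the intervals $[l,l+1]$ lies entirely within distance $2$ of $m(Y_{t-1})$. The conditional mean is then at least $\varphi(2)/(2J)$, and $n-1$ such terms add up to at least $n/(50J)$.

The multiplicative Chernoff bounds for adapted $[0,1]$-valued variables now give
$$V_n(e_j)\ge\frac{n}{100J},\qquad V_{Ln}(e_j)\le\frac{4Ln}{J}\qquad\text{for all }j,$$
outside an event whose probability is covered by the last two error terms. Put $S=\frac14\log J$. These inequalities imply
$$\frac{\log J}{1600L}\le V_{n'}(ae_j)\le S\qquad(n\le n'\le Ln).\tag{5.3}$$

Realize the errors as increments $\xi_t=W_t-W_{t-1}$ of a Brownian motion. The martingales $\int_0^s ae_j(Y_{\lfloor r\rfloor})\,dW_r$ are orthogonal, because the $e_j$ have disjoint supports. By Knight's theorem,
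$$Z_{n'}(ae_j)=B_j\big(V_{n'}(ae_j)\big)$$
for independent Brownian motions $B_j$.

Let $F_j=\{B_j(s)\ge s-1\text{ for all }s\le S\}$. The Cameron–Martin formula with drift $2$ gives, for a standard Brownian motion $B$,
$$\mathbb P(F_j)=\mathbb E\big[e^{-2B(S)-2S};\ B(s)\ge-s-1\text{ for all }s\le S\big]\ge e^{-2S}\Big(\frac12-e^{-2}\Big)\ge\frac1{3\sqrt J}.$$
Here we restricted to $\{B(S)\le0\}$ and used that $B$ ever meets the line $-s-1$ with probability $e^{-2}$.

By independence, some $F_j$ occurs except with probability $e^{-\sqrt J/3}$. For this $j$, (5.3) gives $\Lambda_{n'}(ae_j)\ge\frac12V_{n'}(ae_j)-1$, and the stated bound follows. ∎

### Proof of Theorem 2.1

*Sufficiency in (i) and (ii).* Under either condition the process is recurrent. By **b1** and **b2**, the map $\vartheta\mapsto d_\vartheta$ is Lipschitz in the supremum norm.

Apply (5.1) with $x=(2p+6)\log n$ on a $1/n$-net of $\mathcal A\times\Gamma$ with $O(n^{p+1})$ points. The failure probabilities are summable in $n$. Moving to the nearest net point changes $Z_n$ and $V_n$ by at most $C(1+n^{-1}\sum_{t\le n}|\xi_t|)$. Hence, a.s. for large $n$,
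$$\Lambda_n(d_\vartheta)\le C\log n-\tfrac14V_n(d_\vartheta)\qquad\text{for all }\vartheta.$$

Fix $\eta>0$. By **b3** and Lemma 5.1(a), eventually $V_n(d_\vartheta)\ge c_1N_n$ whenever $|\vartheta-\vartheta^0|\ge\eta$. So, a.s. for large $n$, the inequality $|\hat\vartheta_n-\vartheta^0|\ge\eta$ forces $N_n\le C\log n$. Lemma 5.2 gives both conclusions.

*The family in (iii).* Necessity in (i) and (ii) follows from (iii) at $\vartheta=(\alpha^0,0)$. For $k\ge1$, use Lemma 5.3 with
$$J_k=2^k,\qquad n_k=2^{10k},\qquad L=2^{10},$$
and a radius $R_k$ chosen below. Denote the resulting functions by $e_{kj}$ and the amplitude by $a_k$, so that $a_k\le\sqrt k\,2^{-9k/2}$. Define
$$H(y;\gamma)=\sum_{k\ge1}\ \sum_{j=0}^{J_k-1}a_k\,\beta\big(4^k(\gamma-1-2^{-k})-j\big)\,e_{kj}(y)$$
and
$$\psi(y;\gamma)=\psi_0(y)+\gamma\beta(y)+H(y;\gamma)/y,\tag{5.4}$$
where the last term is zero for $|y|\le1$.

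The summands of $H$ have disjoint supports in $\gamma$. Those of level $k$ lie in $(1+2^{-k},1+2^{1-k})$ and have $C^2$ norm in $\gamma$ at most $C16^ka_k$, which tends to zero. Thus **b2** holds.

On $[-1,1]$ the conditional mean is $\alpha+\psi_0(y)y+\gamma g(y)$, where $g(y)=y\beta(y)$. Thus **b3** holds. Each $H(\cdot;\gamma)$ is smooth and compactly supported.

We have $|m_\vartheta|\le|m|+C$, with $C$ independent of the radii. If $|\xi_1|,\dots,|\xi_{n_k}|\le z$, induction therefore bounds $\max_{t<n_k}|m_\vartheta(Y_t)|$ in terms of $m$, $C$, $z$ and $n_k$ alone. So we can choose $R_k$ to make the last error term in Lemma 5.3 at most $2^{-k}$ for every member of the family.

*A lower bound near $\gamma=1$.* Let the data come from any member $(\alpha,\gamma)$. By Lemma 5.3 and the Borel–Cantelli lemma, a.s. for all large $n$ there is a pair $(k,j)$ with $n_k\le n\le n_{k+1}$ and
$$\Lambda_n(a_ke_{kj})\ge c_1\log n.$$
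At $\gamma'=1+2^{-k}+(j+\frac12)4^{-k}$ we have
$$m_{(\alpha,\gamma')}-m_{(\alpha,\gamma)}=a_ke_{kj}+\big[(\gamma'-\gamma)g-H(\cdot;\gamma)\big].$$
The bracket is bounded and supported in a compact set, uniformly in $k$ and $j$. Lemma 5.1(b) gives
$$\max_{\vartheta'}\Lambda_n(d_{\vartheta'})\ge c_1\log n-CN_n-O(1)\quad\text{a.s.}\tag{5.5}$$

*An upper bound away from $\gamma=1$.* Fix $\eta>0$. Only finitely many levels meet $\{|\gamma'-1|\ge\eta\}$. Hence there is an $R$ such that all the corresponding $d_{\vartheta'}$ are constant outside $[-R,R]$.

Let $\mathcal O=\{1\le t\le n:|Y_{t-1}|>R\}$. Maximize term by term off $\mathcal O$, and over the constant on $\mathcal O$. With $0/0=0$, this gives
$$\sup_{\alpha',\,|\gamma'-1|\ge\eta}\Lambda_n(d_{\vartheta'})\le\frac12\sum_{t\le n,\ t\notin\mathcal O}\xi_t^2+\frac{\big(\sum_{t\in\mathcal O}\xi_t\big)^2}{2|\mathcal O|}\le CN_n+O(\log\log n)\quad\text{a.s.}\tag{5.6}$$
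The last step uses Lemma 5.1(b) and the law of the iterated logarithm for the predictably selected errors.

By (5.5) and (5.6), there is a nonrandom $\varepsilon>0$ such that, a.s. for large $n$,
$$N_n\le\varepsilon\log n\quad\Longrightarrow\quad|\hat\gamma_n-1|<\eta.$$
Since $\eta$ is arbitrary, Lemma 5.2 gives both assertions of (iii). ∎

### Proof of Theorem 2.2

Take $b_n$ from Chen's theorem. The condition of the theorem is equivalent to $\liminf b_n/\sqrt n>0$.

*Sufficiency.* Write $\gamma=\gamma^0+u/\sqrt{b_n}$, so that $u$ ranges over an interval containing $0$. Let $d_u$ be the corresponding difference of means. Put $\|d\|^2=V_n(d)$ and
$$Z(u)=Z_n(d_u),\qquad V(u)=\|d_u\|^2,\qquad I=\|\partial_ud_0\|^2.$$
By **b2**, we have $\|\partial_u^2d_u\|\le C\sqrt n/b_n\le C$.

Given $\varepsilon>0$, we claim that there is $K\ge\max(C,1)$ such that, for large $n$, the following hold with probability at least $1-\varepsilon$.

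1. $V(u)\ge u^2/K$ for all $u$.
2. $|Z'(u)|\le K(1+I+u^2)$ for all $u$.
3. $Z(u)\le V(u)/4+K+28\log|u|$ at every admissible point $u=\pm l^{1/7}$, $l=1,2,\dots$

For the first, the difference quotients $(m_\vartheta-m_{\vartheta^0})/(\gamma-\gamma^0)$ extend continuously to $\gamma^0$ in the supremum norm, by **b2**. None vanishes almost everywhere, by **b3** and **b4**. Lemma 5.1(a) gives $V(u)\ge c_1u^2N_n/b_n$, and $b_n/N_n$ is bounded in probability.

For the second, (5.1) gives $|Z'(0)|\le I/4+O_P(1)$. Also $\mathbb E\,Z''(u)^2=\mathbb E\|\partial_u^2d_u\|^2\le C$. Hence $\int|Z''(u)|(1+u^2)^{-1}du=O_P(1)$, and so $|Z'(u)-Z'(0)|\le O_P(1)(1+u^2)$ uniformly in $u$.

For the third, (5.1) bounds the total failure probability by $2e^{-K/2}\sum_l l^{-2}$. This proves the claim.

Assume 1–3, and let $|u|$ be large in terms of $K$. We show that $Z(u)-V(u)/2<0$.

If $I\ge u^4$, Taylor's formula gives $\sqrt{V(u)}\ge|u|\sqrt I-Ku^2/2\ge|u|\sqrt I/2$. Together with 2, this yields
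$$Z(u)-\tfrac12V(u)\le3K|u|I-u^2I/8<0.$$

If $I<u^4$, then for $s$ between $0$ and $u$ we have $\|\partial_sd_s\|\le2u^2$ and $\|d_s\|\le2|u|^3$. Hence $|V'(s)|\le8|u|^5$, and also $|Z'(s)|\le3Ku^4$. Some grid point $\pm l^{1/7}$ between $0$ and $u$ lies within $|u|^{-6}$ of $u$. Moving to it changes $Z-V/4$ by at most $1$. By 1 and 3,
$$Z(u)-\tfrac12V(u)\le-\frac{u^2}{4K}+K+1+28\log|u|<0.$$

Thus $\sqrt{b_n}(\hat\gamma_n-\gamma^0)=O_P(1)$, and $N_n/b_n=O_P(1)$ finishes this direction.

*Necessity.* Suppose that $\liminf b_n/\sqrt n=0$. Put $J_k=2^{k^3}$ and, for an increasing sequence of integers $n_k\ge J_k^2$, put
$$r_k=\frac{k}{\sqrt{b_{n_k}}},\qquad w_k=\frac{r_k}{J_k},\qquad a_k=\sqrt{\frac{J_k\log J_k}{16n_k}}.$$
The ratio $a_k/w_k^2$ equals $b_{n_k}/\sqrt{n_k}$ times a number depending only on $k$. Since also $b_n\to\infty$, we can choose the $n_k$ successively so that
$$r_1\le\tfrac12,\qquad r_{k+1}\le r_k/2,\qquad a_{k+1}\le1/n_k,\qquad a_k/w_k^2\le1/k.$$

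Choose radii $R_k$ that make the last error term of Lemma 5.3 tend to zero, and let $e_{kj}$ be the corresponding functions. Use (5.4) with $\mathcal A=\{\alpha^0\}$, $\Gamma=[-1,1]$ and
$$H(y;\gamma)=\sum_{k\ge1}\ \sum_{j=0}^{J_k-1}a_k\,\beta\Big(\frac{\gamma-r_k}{w_k}-j\Big)e_{kj}(y).$$
Level $k$ is supported in $r_k<\gamma<2r_k$. As before, the family is regular. It is scalar, because $\partial_\gamma m_\vartheta=g$ at $\gamma^0=0$.

The functions $g$ and $H(\cdot;\gamma)$ have disjoint supports, so the log-likelihood ratio is $\Lambda_n(\gamma g)+\Lambda_n(H(\cdot;\gamma))$. We have $V_n(g)\le N_n=O_P(b_n)$. Applying (5.1) to $\pm g/\sqrt{b_n}$ gives $Z_n(g)=O_P(\sqrt{b_n})$. Therefore
$$\sup_{|\gamma|\le2r_k}|\Lambda_{n_k}(\gamma g)|=O_P(k^2).$$

For $|\gamma|\le r_k$ we have $|H|\le1/n_k$, so $\Lambda_{n_k}(H(\cdot;\gamma))=O_P(1)$ uniformly. The maximum of the log-likelihood ratio over $|\gamma|\le r_k$ is thus $O_P(k^2)$.

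By Lemma 5.3 with $L=1$, its maximum over $(r_k,2r_k)$ is at least $c_1k^3-O_P(k^2)$ with probability tending to one. Hence $\mathbb P(|\hat\gamma_{n_k}|>r_k)\to1$. It follows that $\sqrt{N_{n_k}}\,|\hat\gamma_{n_k}|\to\infty$ in probability. ∎

### Proof of Remark 2.2

On $[-1,1]$ both families are linear in the parameters, with regressors $1$ and $g$. Apply Lemma 5.1(a) to the functions $(v_1+v_2g)^2\mathbf 1_{[-1,1]}$ with $|v|=1$. The smallest eigenvalue of the truncated design matrix is then eventually at least $c_1N_n$. The corresponding noise sums are $o(N_n)$ a.s. by the martingale strong law, and $O_P(\sqrt{b_n})$ by (5.1). ∎

### Proof of Proposition 3.1

First let $m(y)=y+c/y$ for large $|y|$, and put $\rho=1-2c\in[0,1]$. Define $W_s(y)=(1+y^2)^{s/2}$ for $s\ne0$, and $W_0(y)=\frac12\log(1+y^2)$. For $s\neq0$, Taylor's formula gives
$$\mathbb E\,W_s(m(y)+\xi_1)-W_s(y)=\tfrac s2(s-\rho)|y|^{s-2}+O(|y|^{s-4}).$$
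When $s=\rho=0$, the left side is $O(y^{-4})$. Consequently, for $R$ large, $W_\rho+W_{-1/2}$ is subharmonic and $W_\rho-W_{-1/2}$ is superharmonic outside $[-R,R]$.

Stop the chain when it leaves $\{R<|y|\le r\}$, and let $q_r(y)$ be the probability that it leaves outwards. The stopping time has exponential tails. Given an outward exit, the Gaussian overshoot has second moment bounded uniformly in $r$. Optional stopping therefore gives
$$q_r(y)\le\frac{1+W_\rho(y)}{W_\rho(r)},\qquad q_r(y)\ge\frac{c_1}{W_\rho(r)}\quad\text{if }|y|\ge R',\tag{5.7}$$
for a fixed sufficiently large $R'$. Letting $r\to\infty$ in the first bound shows that $[-R,R]$ is reached a.s., which proves recurrence.

Since $Y_t^2-t$ is a submartingale up to the stopping time, that time has mean at most $R^2+Cr^2q_r(y)$. Take $r=\sqrt t$. For $\rho>0$, the hitting time $\tau_R$ of $[-R,R]$ then satisfies
$$\mathbb P_y(\tau_R>t)\le C(1+|y|)t^{-\rho/2}.\tag{5.8}$$

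(i) The law of $|x+\xi_1|$ is stochastically increasing in $|x|$, and $r\mapsto r+c/r$ increases on $[1,\infty)$. For $R$ large, a process satisfying (i) can thus be dominated in absolute value by the preceding chain until it enters $[-R,R]$. So it is recurrent, and it satisfies (5.8) if $c<1/2$.

In that case, the successive return times to $[-R,R]$ have conditional tails at most $Ct^{-\rho/2}$. By the Borel–Cantelli lemma, the number of visits to $[-R,R]$ eventually exceeds a positive power of $n$. Lemmas 5.1(b) and 5.2(a) give $\mathbb E_U\log\tau<\infty$.

If $c=0$, each return time truncated at $n$ has mean at most $C\sqrt n$. By Markov's inequality, the probability of at most $l$ visits before time $n$ is at most $Cl/\sqrt n$. Lemma 5.1(b) shows that $\sqrt n/N_n$ is bounded in probability.

(ii) From $[-1,1]$, the first step exceeds $R'$ with probability bounded below. By (5.7), the chain then passes level $r$ before returning with probability at least $c_1/W_\rho(r)$. Its drift points outwards, so by Kolmogorov's inequality it stays beyond $r/2$ for a further $r^2/8$ steps with probability at least $1/2$. Hence, for large $n$,
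$$G(\log n)\ge c_1/W_\rho(\sqrt n).$$
For $c>0$ this gives $\sqrt n\,G(\log n)\to\infty$, and (5.2) yields $N_n/\sqrt n\to0$ in probability. For $c=1/2$ it gives $\liminf xG(x)>0$. ∎

## 6 Appendix 2

This appendix proves Theorem 2.3. The chain occasionally enters a long *circuit*, in which its position records the elapsed time and the signs of past noise sums. The regressor $h$ reacts to those signs.

We may assume that $\Phi$ is concave, hence subadditive. Indeed, in case (i) we can replace it by a majorant $\inf_{\varepsilon>0}\{C_\varepsilon+\varepsilon\log(1+t)\}$, and in case (ii) by a majorant $\inf_{\varepsilon>0}\{C_\varepsilon+\varepsilon t\}$.

### The construction

Set $p_0=1/100$ and $n_0=y_0=0$. Given the first $j-1$ circuits, take $y_j\ge y_{j-1}+2$. The *entrance* of circuit $j$ is $E_j=[-y_j-1,-y_j]$, and $p_j=\mathbb P(\xi_1\in E_j)$. Omitting some indices $j$, define
$$\ell=2\lceil j/p_j\rceil(n_{j-1}+1),\qquad \lambda=\begin{cases}1&\text{in case (i)},\\ (j^2p_j)^{-1/2}&\text{in case (ii)},\end{cases}$$
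$$K=\lceil j\ell/\lambda^2\rceil,\qquad \ell_k=4^k\ell,\qquad n_j=\ell_1+\dots+\ell_K.$$

In case (i) we have $\log n_j\le C_j/p_j$, and in case (ii) we have $n_j\le C_j/p_j$. Here $C_j$ does not depend on $y_j$. We can therefore take $y_j$ so large that
$$p_j\le8^{-j}p_{j-1},\qquad(n_{j-1}+1)e^{-y_j}\le8^{-j},\qquad p_j\Phi(n_j+1)\le2^{-j}.\tag{6.1}$$
Then $1\le\lambda^2\le\ell$, $K\ge j$ and $\ell\le\lambda^2K/j$.

Let $B\ge1$ be an upper bound for the points of all earlier circuits. Choose $D_j$ and $A_j>B+1$ such that
$$\mathbb P\Big(\sum_{t\le n_j+1}|\xi_t|>\frac{D_j}2\Big)\le8^{-j}p_j,\qquad(n_{j-1}+1)\,\mathbb P(\xi_1>A_j-B)\le8^{-j}p_j.\tag{6.2}$$
Circuit $j$ consists of $E_j$ and disjoint *cells*
$$[q(t,v)-D_j,\ q(t,v)+D_j]\subset(A_j,\infty),\qquad 1\le t\le n_j,\quad v\in\{-1,1\}^K.$$
Split $\{1,\dots,n_j\}$ into consecutive *stages* of lengths $\ell_1,\dots,\ell_K$, and put
$$u_k(v)=-\lambda\sum_{i<k}v_i\ell_i^{-1/2}\in[-1,1].$$

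On $E_j$, set $h=0$ and $m=q(1,(1,\dots,1))$. For a point $y=q(t,v)+z$ of a cell, with $t$ in stage $k$, define $(v',z')$ as follows.

- If $t$ is the first step of its stage, set $z'=0$. Obtain $v'$ from $v$ by replacing $v_{k-1}$ with the sign of $z$, taken as $1$ at zero. For $k=1$, set $v'=v$.
- Otherwise set $v'=v$, and let $z'$ be the point of $[-D_j/2,D_j/2]$ nearest to $z$.

Then put
$$h(y)=u_k(v'),\qquad m(y)=\begin{cases}q(t+1,v')+z'&\text{if }t<n_j,\\0&\text{if }t=n_j.\end{cases}$$

Outside all circuits put $m=h=0$. A bounded set meets only finitely many circuits, so $m$ is locally bounded. Both functions vanish on $[-1,1]$, and $h$ is not almost everywhere constant. The family with $\psi(y;\gamma)=(m(y)+\gamma h(y))/y$ is therefore regular.

### Return times

Cut the path into *blocks*. A state outside all circuits forms a block of type $0$. A block starting in circuit $j$ has type $j$. It continues as long as the current conditional mean is nonzero and the next error is at most $D_j/2$ in absolute value. Its length is at most $n_j+1$.

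Call the start of a block of type $j\ge1$ *regular* if it is a step from conditional mean $0$ into $E_j$. Condition on the past up to the start of a block of type $i$. We bound the probability that the next block has type $j$ and an irregular start.

- If $i<j$, at most $n_{j-1}+1$ steps are involved. By (6.2), they reach a cell of circuit $j$ with probability at most $8^{-j}p_j$. A nonzero mean is at least $1$, and a step from it reaches $E_j$ with probability at most $e^{-y_j}p_j$. By (6.1), these steps contribute at most $8^{-j}p_j$.
- If $i\ge j$, an irregular start needs either an error exceeding $D_i/2$ or a step from mean $0$ into a cell of circuit $j$. By (6.2), each has probability at most $8^{-j}p_j$.

So an irregular start of type $j$ has conditional probability at most $4^{-j}p_j$.

Each block ends with a step from mean $0$ with conditional probability at least $0.99$. Hence the next block starts in $[-1,1]$ with conditional probability at least $1/2$. It starts regularly in $E_j$ with conditional probability between $p_j/2$ and $p_j$.

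The number of blocks before a return to $[-1,1]$ thus has a geometric tail, and the process is recurrent. By subadditivity and (6.1),
$$\mathbb E_U\Phi(\tau)\le C\Big(\Phi(1)+\sum_jp_j\Phi(n_j+1)\Big)<\infty.$$

Let $t_j$ be the time of the first visit to a circuit of index at least $j$. Apart from a regular start in $E_j$, entries into these circuits have conditional probability at most $2\cdot4^{-j}p_j$ per block. Consequently, the following hold with probability tending to one as $j\to\infty$.

- The visit at $t_j$ is a regular start in $E_j$, and it occurs within $\lceil j/p_j\rceil$ blocks. In particular $t_j+1\le\ell$.
- This visit comes after the first $\lceil3/(jp_j)\rceil$ blocks, of which at least a third start in $[-1,1]$. In particular $N_{n_j}\ge1/(jp_j)$.
- The chain then traverses the whole circuit, and no offset $z$ is truncated. This follows from (6.2).

### The estimator

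Take $n=n_j$ and work on the event just described. The sample consists of at most $\ell$ early observations, the complete stages $1,\dots,K-1$, and part of stage $K$.

Let $\sqrt{\ell_k}\,\zeta_k$ be the sum of $\xi_{t_j+t+1}$ over the steps $t$ of stage $k$. Since $t_j$ is a stopping time, the $\zeta_k$ are unconditionally i.i.d. $N(0,1)$. The circuit records $s_k=\operatorname{sign}\zeta_k$, and the regressor during stage $k$ equals $u_k=u_k(s)$.

Put $x_t=h(Y_{t-1})-u_K$, which vanishes during the last stage. For $k<K$,
$$\sqrt{\ell_k}\,(u_k-u_K)=\lambda w_k,\qquad w_k=\sum_{i=k}^{K-1}2^{k-i}s_i,\qquad|w_k|\le2.$$
The complete stages therefore contribute
$$\lambda\sum_{k<K}w_k\zeta_k=\lambda K\big(\sqrt{2/\pi}+o_P(1)\big),\qquad\lambda^2\sum_{k<K}w_k^2=\lambda^2K\big(\tfrac43+o_P(1)\big)$$
to $\sum x_t\xi_t$ and $\sum x_t^2$ respectively. To see this, extend each $w_k$ to an infinite sum, which changes $\sum w_k\zeta_k$ and $\sum w_k^2$ by $O_P(1)$. Then apply the ergodic theorem, with $\mathbb E|\zeta_1|=\sqrt{2/\pi}$ and $\sum_{i\ge0}4^{-i}=4/3$.

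The early observations contribute at most $4\ell=o(\lambda^2K)$ to $\sum x_t^2$. They contribute $O_P(\sqrt\ell)=o_P(\lambda K)$ to $\sum x_t\xi_t$, by Doob's inequality applied to $\sum h(Y_{t-1})\xi_t$ and $\sum\xi_t$.

For the sample means, $\sqrt n\,\bar\xi$ is standard normal, and
$$\sqrt n\,|\bar x|\le\frac{2\ell+2\lambda\sum_{k<K}\sqrt{\ell_k}}{\sqrt n}\le2\sqrt\ell+2\lambda=o(\lambda\sqrt K).$$
The unconstrained least squares slope $\tilde\gamma$ thus satisfies
$$\lambda\tilde\gamma=\lambda\,\frac{\sum x_t\xi_t-n\bar x\bar\xi}{\sum x_t^2-n\bar x^2}\ \longrightarrow\ \frac34\sqrt{\frac2\pi}\qquad\text{in probability.}$$

This limit is less than $1$, and $\lambda\ge1$. The fitted intercept has absolute value at most $|\bar\xi|+|\tilde\gamma|$. So, with probability tending to one, the unconstrained minimizer lies in $[-1,1]^2$ and equals the QML estimator.

In case (i), $\lambda=1$ and the claim follows. In case (ii), $N_{n_j}\ge1/(jp_j)=j\lambda^2$, so $\sqrt{N_{n_j}}\,\hat\gamma_{n_j}\to\infty$ in probability. ∎

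## References

Aspandiiarov S., Iasnogorodski R., Menshikov M. (1996). Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant, *Annals of Probability*, 24, 932–960.

Bahadur R.R. (1958). Examples of inconsistency of maximum likelihood estimates, *Sankhyā*, 20, 207–210.

Chen X. (1999). How often does a Harris recurrent Markov chain recur?, *Annals of Probability*, 27, 1324–1346.

Ferguson T.S. (1982). An inconsistent maximum likelihood estimate, *Journal of the American Statistical Association*, 77, 831–834.

Gobbi F., Mulinacci S. (2020). State-dependent autoregressive models: properties, estimation and forecasting, arXiv:2002.03134.

Hartigan J.A. (1985). A failure of likelihood asymptotics for normal mixtures, in *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810.

Höpfner R., Kutoyants Yu. (2003). On a problem of statistical inference in null recurrent diffusions, *Statistical Inference for Stochastic Processes*, 6, 25–42.

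Lai T.L. (1994). Asymptotic properties of nonlinear least squares estimates in stochastic regression models, *Annals of Statistics*, 22, 1917–1930.

Lai T.L., Wei C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Annals of Statistics*, 10, 154–166.

Lamperti J. (1960). Criteria for the recurrence or transience of stochastic process. I, *Journal of Mathematical Analysis and Applications*, 1, 314–330.

Li D., Tjøstheim D., Gao J. (2016). Estimation in nonlinear regression with Harris recurrent Markov chains, *Annals of Statistics*, 44, 1957–1987.

Liu Z., Li C. (2019). Asymptotic behavior of least squares estimator for nonlinear autoregressive models, arXiv:1909.06773.

Park J.Y., Phillips P.C.B. (2001). Nonlinear regressions with integrated time series, *Econometrica*, 69, 117–161.

Revuz D., Yor M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, Berlin.

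Russo D., Van Roy B. (2013). Eluder dimension and the sample complexity of optimistic exploration, *Advances in Neural Information Processing Systems*, 26.

Sternby J. (1977). On consistency for the method of least squares using martingale theory, *IEEE Transactions on Automatic Control*, 22, 346–352.
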